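# Jordan forms and worst-case GMRES residuals for constraint-preconditioned regularized saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal A=\begin{bmatrix}A&B^T\\ B&-C\end{bmatrix}$, where $A$ has order $n$ and $C$ is symmetric of order $m\le n$ and rank $p$. A constraint preconditioner $\mathcal P$ replaces $A$ by another matrix $G$. Dollar proved that, for symmetric blocks and semidefinite $C$, the matrix $\mathcal P^{-1}\mathcal A$ has $2m-p$ unit eigenvalues and takes the others from a reduced pencil. Under a further definiteness condition, she bounded its Krylov subspace dimension by $n-m+p+2$. We strengthen these results in two ways. First, for any nonsingular $\mathcal P$ and any reduced pencil, we determine exactly which Jordan forms occur, both for general and for symmetric $A$ and $G$. No definiteness is assumed. Second, we replace the rank of $C$ by its singular values. For nonsingular $\mathcal A$ and $k<n$, consider right-preconditioned GMRES with any $G$, symmetric or not, in a ball about $A$ on which $\mathcal P$ stays nonsingular. The worst relative residual at step $k$ lies between $\beta_k/(1+\beta_k^2)^{1/2}$ and $\beta_k$, for an explicit number $\beta_k$. We bound $\beta_k$ on both sides using products of singular values of $C$.

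**Key words.** constraint preconditioning, saddle point systems, Jordan form, sign characteristic, GMRES

**AMS subject classifications.** 65F08, 65F10, 15A21, 15A22

## 1. Introduction

Interior point methods, penalty methods and stabilized mixed finite elements all lead to linear systems

$$
\mathcal A\begin{bmatrix}x\\ y\end{bmatrix}=b,\qquad 
\mathcal A=\begin{bmatrix}A&B^T\\ B&-C\end{bmatrix},
\tag{1.1}
$$

with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{m\times n}$ and $C=C^T\in\mathbb R^{m\times m}$; see the survey [1]. Large systems of this kind are often solved by a Krylov subspace method with a *constraint preconditioner*

$$
\mathcal P=\begin{bmatrix}G&B^T\\ B&-C\end{bmatrix}.
\tag{1.2}
$$

Keller, Gould, and Wathen [12] found the spectrum of $\mathcal P^{-1}\mathcal A$ for $C=0$ and bounded the degree of its minimal polynomial. Dollar [5] extended their analysis to positive semidefinite $C$ of rank $p$. For $C=0$, Cao [3] treated nonsymmetric problems, and Loghin [14] refined the results of [12] and allowed $G$ to have a kernel. Sesana and Simoncini [18] described the preconditioned matrix by its Weyr canonical form, in a symmetric setting with definiteness assumptions. Solvers for (1.1) with nonsymmetric $A$ or indefinite $C$ are developed in [8], and the clustering of eigenvalues for small $C$ is studied in [5, 7, 9].

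We address two questions that, to our knowledge, this work leaves open. The first concerns the Jordan form in the absence of definiteness. Singular and indefinite choices of $G$ are used in practice [6], and once the reduced pencil is no longer definite, the Jordan chains at the unit eigenvalue can be arbitrarily long. The second concerns the role of $p$. An arbitrarily small regularization can raise $p$ from $0$ to $m$, and so adds $m$ steps to the bound $n-m+p+2$. A bound that varies continuously with $C$ would be more informative.

Section 2 recalls Dollar's theorem and reduces the preconditioned matrix to block triangular form. Sections 3 and 4 characterize the Jordan forms that are compatible with a given reduced pencil, first for general $A$ and $G$ and then for symmetric ones. In the symmetric case the answer depends on the sign characteristic of that pencil. Section 5 gives upper and lower bounds for the worst GMRES residual when $\mathcal A$ is fixed and nonsingular and $G$ is near $A$. The upper bound contains the termination theorem of [5] as the case in which it vanishes. Section 6 contains examples.

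Throughout, matrices are real, arithmetic is exact, and $\|\cdot\|$ is the 2-norm. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are continued by zeros, and a superscript $+$ denotes the pseudoinverse.

## 2. Constraint preconditioners

Sections 2–4 use the following assumptions.

**A1** $1\le m\le n$, and $C$ is symmetric of rank $p$, where $0\le p\le m$.

**A2** $\mathcal P$ is nonsingular.

Put

$$
q=m-p,\qquad \Delta=A-G,\qquad T=\mathcal P^{-1}\mathcal A,\qquad J=\begin{bmatrix}I_n\\0\end{bmatrix}\in\mathbb R^{(n+m)\times n}.
$$

Write $C=EDE^T$, where $D$ is symmetric and nonsingular of order $p$ and $[E\ \ F]$ is orthogonal. The matrix $\mathcal P$ maps $(0,Fw)$ to $(B^TFw,0)$, so A2 implies that $F^TB$ has rank $q$. Let the $n-q$ columns of $N$ be a basis of $\ker F^TB$, and define the *reduced pencil* by

$$
\widehat A=N^T(A+B^TC^+B)N,\qquad \widehat G=N^T(G+B^TC^+B)N.
$$

The result that we improve is the following.

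**Theorem 2.1** (Dollar [5, Theorems 4.1 and 4.3]). *Assume A1 and A2, with $m<n$. Let $A$ and $G$ be symmetric, and let $C$ be positive semidefinite with $0<p<m$. The spectrum of $T$ consists of $2m-p$ ones and the $n-m+p$ eigenvalues of $\widehat A-\lambda\widehat G$. If also $G+B^TC^+B$ is positive definite, no Krylov subspace of $T$ has dimension greater than $\min\{n-m+p+2,\,n+m\}$.*

The next lemma is a version of the nullspace reduction used in [5, 12]. Its second part will give the converse statements in sections 3 and 4.

**Lemma 2.2.** *Assume A1 and A2. Then $\widehat G$ is nonsingular and $J^T\mathcal P^{-1}J=N\widehat G^{-1}N^T$. Put $S=\widehat G^{-1}\widehat A$. There is a nonsingular $W$, independent of $A$ and $G$, such that*

$$
W^T\mathcal PW=P_0\oplus(-D),\qquad W^{-1}(T-I)W=K\oplus 0_p,
\tag{2.1}
$$

*where, with diagonal blocks of orders $q$, $n-q$, $q$,*

$$
P_0=\begin{bmatrix}G_{11}&G_{12}&I\\ G_{21}&\widehat G&0\\ I&0&0\end{bmatrix},\qquad
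K=\begin{bmatrix}0&0&0\\ K_{21}&S-I&0\\ K_{31}&K_{32}&0\end{bmatrix}.
\tag{2.2}
$$

*Conversely, for fixed $\mathcal P$ and $\widehat A$, every choice of $K_{21},K_{31},K_{32}$ is produced by some $A$ with reduced matrix $\widehat A$. When $G$ is symmetric, this $A$ is symmetric if and only if $P_0K$ is symmetric.*

*Proof.* Choose $U\in\mathbb R^{n\times q}$ with $F^TBU=I$, and set

$$
W=\begin{bmatrix}U&N&0&0\\ C^+BU&C^+BN&F&E\end{bmatrix}.
$$

Both $[U\ \ N]$ and $[F\ \ E]$ are nonsingular, and hence so is $W$. The identities

$$
\mathcal P\begin{bmatrix}x\\ C^+Bx\end{bmatrix}
=\begin{bmatrix}(G+B^TC^+B)x\\ FF^TBx\end{bmatrix},\qquad C^+F=0,
$$

and the same identity for $\mathcal P^T$ give the stated form of $W^T\mathcal PW$. Thus $\widehat G$ is nonsingular, and the leading block of order $n$ in $P_0^{-1}$ is $0_q\oplus\widehat G^{-1}$. Since $J^TW=[U\ \ N\ \ 0\ \ 0]$, the formula for $J^T\mathcal P^{-1}J$ follows.

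As $\mathcal A-\mathcal P=J\Delta J^T$, the second equation in (2.1) holds with $K$ defined by

$$
P_0K=\big([U\ \ N]^T\Delta\,[U\ \ N]\big)\oplus0_q .
\tag{2.3}
$$

A matrix $K$ has the form (2.2) exactly when $P_0K$ has zero third block row and column and has middle block $\widehat A-\widehat G$. These are precisely the right-hand sides of (2.3) with $N^T\Delta N=\widehat A-\widehat G$. This proves (2.2) and the converse. The statement on symmetry also follows from (2.3). ∎

It is convenient to restate (2.2) in terms of subspaces. Let $V=\mathbb R^{n+q}$, let $Y$ be the subspace belonging to the third block of coordinates, and let $X$ belong to the second and third blocks. Then

$$
Y\subset X,\qquad \dim Y=\operatorname{codim}X=q,\qquad KY=0,\qquad KV\subset X,
\tag{2.4}
$$

and $K$ induces $S-I$ on $X/Y$.

## 3. The Jordan form for the case of general $A$ and $G$

Lists of Jordan block sizes are written in nonincreasing order and continued by zeros. Let $\mu_1\ge\mu_2\ge\cdots$ be the sizes of the blocks of $S$ at the eigenvalue 1. They are all zero if 1 is not an eigenvalue of $S$.

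**Theorem 3.1.** *Assume A1 and A2.*

1. *At every eigenvalue $\lambda\ne1$, the matrices $T$ and $S$ have the same Jordan blocks.*
2. *The Jordan blocks of $T$ at 1 are $p$ blocks of size one together with blocks of sizes $\nu_1\ge\nu_2\ge\cdots$, where*
$$
0\le\nu_i-\mu_i\le2\quad\text{for all }i,\qquad \sum_i(\nu_i-\mu_i)=2(m-p).
\tag{3.1}
$$
3. *For any fixed $\mathcal P$ and $\widehat A$, every list satisfying (3.1) occurs for some $A$ with reduced matrix $\widehat A$.*

*Proof.* Split $V=V_0\oplus V_*$ into invariant subspaces on which $K$ is nilpotent and invertible, respectively. By (2.4), $Y\subset V_0$ and $V_*\subset X$. Writing $X_0=X\cap V_0$, we obtain

$$
X/Y\cong(X_0/Y)\oplus V_* .
$$

With (2.1), this proves the first assertion. It also shows that the block sizes on $X_0/Y$ are the $\mu_i$.

Let $\nu_i$ and $\xi_i$ be the block sizes of $K$ on $V_0$ and $X_0$. The number of blocks of size at least $j$ on $V_0$ is

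$$
\dim(\ker K\cap K^{j-1}V_0)=\dim(K^{j-1}V_0/K^jV_0).
$$

The left side cannot increase on passing to an invariant subspace, and the right side cannot increase on passing to a quotient. Neither operation, therefore, increases the $i$th largest block size.

The inclusions $KV_0\subset X_0\subset V_0$ give $\nu_i-1\le\xi_i\le\nu_i$. The surjections $X_0\to X_0/Y\to KX_0$, which commute with $K$, give $\xi_i-1\le\mu_i\le\xi_i$. Finally, $\dim V_0-\dim(X_0/Y)=2q$. This proves (3.1), and the $p$ further blocks come from (2.1).

For the converse, suppose that $\nu_i-\mu_i=2$ for $t$ indices. Then $\nu_i-\mu_i=1$ for $2(q-t)$ indices. Take a nilpotent operator with Jordan chains of lengths $\nu_i$. In each chain with difference two, mark both the generator and the eigenvector. In half of the chains with difference one, mark the generator, and in the other half mark the eigenvector.

Let $Y'$ be spanned by the vectors marked as eigenvectors. Let $X'$ be spanned by all chain vectors except those marked as generators. Adjoin the invertible part of $S-I$ as a direct summand contained in $X'$. The resulting operator satisfies (2.4), and it induces on $X'/Y'$ an operator similar to $S-I$. In a suitable basis adapted to $Y'\subset X'$, its matrix therefore has the form of $K$ in (2.2). Lemma 2.2 supplies $A$. ∎

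The comparison of block sizes in this proof is classical; see [15, Chapter II]. Theorem 3.1 shows that the extra $2m-p$ unit eigenvalues in Theorem 2.1 consist of $p$ separate blocks of size one and $2(m-p)$ vectors distributed among the chains, at most two to a chain.

Write $\deg T$ for the degree of the minimal polynomial of $T$. This is the largest dimension of a Krylov subspace of $T$.

**Corollary 3.2.** *Assume A1 and A2. Then*

$$
\deg T=\deg S-\mu_1+\max\{\nu_1,1\}.
$$

*In particular, $\deg S\le\deg T\le\deg S+2\le n-m+p+2$, and $\deg T\le\deg S+1$ if $p=m$. For given data, the block sizes at 1 are determined by*

$$
\operatorname{rank}(T-I)^j=\operatorname{rank}\Big(\Delta\,(N\widehat G^{-1}N^T\Delta)^{j-1}\Big),\qquad j\ge1.
\tag{3.2}
$$

*Proof.* Since $m\ge1$, the largest block of $T$ at 1 has size $\max\{\nu_1,1\}$. The statements about the degree now follow from Theorem 3.1. For (3.2), use

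$$
(T-I)^j=\mathcal P^{-1}J\,\Delta\,(J^T\mathcal P^{-1}J\Delta)^{j-1}J^T
$$

and Lemma 2.2, noting that $\mathcal P^{-1}J$ is injective and $J^T$ is surjective. ∎

## 4. The Jordan form for the case of symmetric $A$ and $G$

We now add the following assumption.

**B1** $A$ and $G$ are symmetric.

Some of the lists in (3.1) then become impossible. To identify the remaining ones, we need the following canonical form [10, Chapters 5 and 6].

Let $K$ be nilpotent and selfadjoint for a nondegenerate symmetric bilinear form $[\cdot,\cdot]$ on a real space. The space is an orthogonal direct sum of Jordan chains $u,Ku,\dots,K^{j-1}u$ such that

$$
[K^{j-1}u,u]=\epsilon\in\{+1,-1\},\qquad [K^iu,u]=0\quad(i\ne j-1).
$$

We call $(j,\epsilon)$ a *signed block*. The list of signed blocks is unique up to order, and it determines the operator and the form up to isometry. The signs make up the *sign characteristic*. If all blocks have size $j$, the signs are given by the inertia of the form $[K^{j-1}\cdot,\cdot]$.

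Under B1, $T$ is selfadjoint for the form defined by $\mathcal P$, and $S$ is selfadjoint for the form defined by $\widehat G$. Their signed blocks at 1 are those of the nilpotent parts of $T-I$ and $S-I$.

The main step is to choose the chains compatibly with $Y$. In this section, orthogonality always refers to $[\cdot,\cdot]$.

**Lemma 4.1.** *Let $K$ be nilpotent and selfadjoint on a real space $V_0$ with a nondegenerate symmetric form. Let $Y\subset\ker K$ satisfy $[Y,Y]=0$. Then $V_0$ is an orthogonal direct sum of invariant subspaces $V_i$, $i\ge1$, such that $Y=\bigoplus_i(Y\cap V_i)$ and each $V_i$ has one of these types:*

- *Type 0: one chain of length $j\ge1$, with $Y\cap V_i=0$.*
- *Type 1: one chain of length $j\ge2$ with generator $u$, with $Y\cap V_i=\operatorname{span}\{K^{j-1}u\}$.*
- *Type 2: two chains of length $j\ge1$ with generators $u,v$, where $[K^{j-1}u,u]=0$ and $[K^{j-1}u,v]=1$, with $Y\cap V_i=\operatorname{span}\{K^{j-1}u\}$.*

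*Proof.* We use induction on $\dim V_0$. Suppose that $V_0\neq0$, and let $K^j=0\ne K^{j-1}$. The symmetric form $\phi(u,v)=[K^{j-1}u,v]$ is then nonzero.

Suppose that $\phi$ is nondegenerate on a subspace $\mathcal U\ne0$, and put

$$
V_1=\mathcal U+K\mathcal U+\dots+K^{j-1}\mathcal U.
$$

The Gram matrix of a basis of $\mathcal U$ and its images is block antitriangular, with nonsingular antidiagonal blocks. Hence the sum is direct, $V_1$ is nondegenerate, and $V_1\cap\ker K=K^{j-1}\mathcal U$. Both $V_1$ and $V_1^\perp$ are invariant, so the orthogonal projector $\Pi$ onto $V_1$ commutes with $K$. Consequently

$$
\Pi Y\subset K^{j-1}\mathcal U.
\tag{4.1}
$$

If $\Pi Y\subset Y$, then $Y=(Y\cap V_1)\oplus(Y\cap V_1^\perp)$, and the induction hypothesis applies to $V_1^\perp$. It remains to choose $\mathcal U$ so that this inclusion holds and $V_1$ has one of the three types. Define

$$
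\mathcal R=\{u:K^{j-1}u\in Y\}=\{u:\phi(u,w)=0\text{ for all }w\in Y^\perp\}.
\tag{4.2}
$$

The two descriptions agree because $Y^{\perp\perp}=Y$.

*Case 0: some $u\in Y^\perp$ has $\phi(u,u)\neq0$.* Take $\mathcal U=\operatorname{span}\{u\}$. Since $Y^\perp$ is invariant, it contains $V_1$. Thus $\Pi Y=0$, and $V_1$ has type 0.

*Case 1: some $u\in\mathcal R$ has $\phi(u,u)\ne0$.* Take $\mathcal U=\operatorname{span}\{u\}$. By (4.1), $\Pi Y\subset\operatorname{span}\{K^{j-1}u\}\subset Y$. The condition $[Y,Y]=0$ excludes $j=1$, so $V_1$ has type 1.

*Case 2: neither of these cases applies.* By polarization, $\phi$ vanishes on $Y^\perp\times Y^\perp$ and on $\mathcal R\times\mathcal R$. The first fact and (4.2) give $Y^\perp\subset\mathcal R$. If $K^{j-1}Y^\perp$ were zero, (4.2) would give $\mathcal R=V_0$, and $\phi$ would vanish identically. There is therefore a vector $u\in Y^\perp$ with $0\ne K^{j-1}u\in Y$.

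Choose $v$ with $\phi(u,v)=1$. As $\phi(u,u)=0$, the form $\phi$ is nondegenerate on $\mathcal U=\operatorname{span}\{u,v\}$. For $y\in Y$, use (4.1) to write $\Pi y=sK^{j-1}u+tK^{j-1}v$. Then $t=[\Pi y,u]=[y,u]=0$. Hence $\Pi Y\subset\operatorname{span}\{K^{j-1}u\}\subset Y$, and $V_1$ has type 2. ∎

We allow a list of signed blocks to contain any number of *empty* blocks $(0,+)$ and $(0,-)$, which are ignored when lists are compared. For $j\ge0$, define two moves:

$$
\begin{aligned}
\text{(M1)}\qquad &(j,\epsilon)\ \longrightarrow\ (j+2,\epsilon),\\
\text{(M2)}\qquad &(j,+),\ (j,-)\ \longrightarrow\ (j+1,+),\ (j+1,-).
\end{aligned}
$$

**Theorem 4.2.** *Assume A1, A2 and B1. The signed blocks of $T$ at 1 arise from those of $S$ at 1 in two steps:*

- *make exactly $m-p$ moves (M1) or (M2), with no block taking part in more than one move;*
- *append a block $(1,-\operatorname{sign}\gamma)$ for each of the $p$ nonzero eigenvalues $\gamma$ of $C$.*

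*Conversely, fix any nonsingular symmetric $\mathcal P$ and any symmetric $\widehat A$. Every list obtained in this way occurs for some symmetric $A$ with reduced matrix $\widehat A$.*

*Proof.* The appended blocks come from the summands $-D$ and $0_p$ in (2.1). Give $V$ the form $[u,v]=u^TP_0v$. By (2.2) and (2.3), $K$ is selfadjoint, $[Y,Y]=0$, and $X=Y^\perp$. The form induced on $X/Y$ has matrix $\widehat G$.

The splitting $V=V_0\oplus V_*$ in the proof of Theorem 3.1 is orthogonal, because its summands are the kernel and range of a power of $K$. Apply Lemma 4.1 to $V_0$. The nilpotent part of $X/Y$ is the orthogonal sum of the spaces $(V_i\cap Y^\perp)/(V_i\cap Y)$, which we now compute.

A summand of type 0 is unchanged.

For type 1, the quotient has basis $Ku,\dots,K^{j-2}u$. It is empty if $j=2$. Otherwise it is one chain of length $j-2$, whose sign is that of

$$
[K^{j-3}Ku,Ku]=[K^{j-1}u,u].
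$$

Thus $V_i$ arises from its quotient by (M1).

For type 2, the form $[K^{j-1}\cdot,\cdot]$ has matrix $\begin{bmatrix}0&1\\1&*\end{bmatrix}$ on $u,v$. The signed blocks of $V_i$ are therefore $(j,+)$ and $(j,-)$. The space $V_i\cap Y^\perp$ is spanned by all the chain vectors except $v$. So the quotient consists of two chains of length $j-1$, generated by $u$ and $Kv$. If $j\ge2$, the form $[K^{j-2}\cdot,\cdot]$ has matrix $\begin{bmatrix}*&1\\1&0\end{bmatrix}$ on these generators, and the signs are again opposite. Thus $V_i$ arises from its quotient by (M2).

Since $\dim Y=q$, exactly $q$ summands have type 1 or 2. This proves the first assertion.

For the converse, let $q$ moves be given. Build a space $V'$, a selfadjoint operator $K'$ and a subspace $Y'$ as the orthogonal sum of the following pieces:

- the invertible part of $S-I$ and the unmoved signed blocks, which contribute nothing to $Y'$;
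- for each move (M1), a signed block $(j+2,\epsilon)$, which contributes its eigenvector to $Y'$;
- for each move (M2), signed blocks $(j+1,\pm)$ with generators $w_\pm$, which contribute $K'^{\,j}(w_++w_-)$ to $Y'$.

The last pieces have type 2, with $u=w_++w_-$ and $v=w_+$. We have $\dim Y'=q$, $K'Y'=0$ and $[Y',Y']=0$. By the calculations above, there is an isometry $X/Y\to Y'^\perp/Y'$ that carries $S-I$ to the operator induced by $K'$.

We lift this isometry to $V$. Choose complements $Z$ of $Y$ in $X$ and $Z'$ of $Y'$ in $Y'^\perp$. They are nondegenerate, and the given map defines an isometry $Z\to Z'$. The spaces $Z^\perp$ and $Z'^\perp$ are nondegenerate of dimension $2q$, and they contain the $q$-dimensional subspaces $Y$ and $Y'$ on which the forms vanish. Each therefore has a basis with Gram matrix $\begin{bmatrix}0&I\\I&0\end{bmatrix}$ whose last $q$ vectors span $Y$ or $Y'$. Matching these bases extends $Z\to Z'$ to an isometry $\Psi:V\to V'$ with $\Psi Y=Y'$.

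The operator $K=\Psi^{-1}K'\Psi$ is selfadjoint and annihilates $Y$, so its range lies in $Y^\perp=X$. It induces $S-I$ on $X/Y$. Hence it has the form (2.2) with $P_0K$ symmetric, and Lemma 2.2 supplies the required symmetric $A$. ∎

Together with Theorem 3.1(1), this describes all the Jordan forms that can occur in the setting of Theorem 2.1. It also covers indefinite $C$. When $\widehat G$ is definite, the description becomes short.

**Corollary 4.3.** *Assume A1, A2 and B1, and let $\widehat G$ be definite. Put*

$$
d_1=\operatorname{rank}\Delta,\qquad d_2=\operatorname{rank}\Delta N,\qquad d_3=\operatorname{rank}N^T\Delta N.
$$

*The Jordan blocks of $T$ at 1 have size at most three. There are $t_3=d_2-d_3$ blocks of size three and $t_2=d_1-2d_2+d_3$ blocks of size two. For fixed $\mathcal P$ and $\widehat A$, a pair of nonnegative integers $(t_2,t_3)$ occurs if and only if*

$$
t_3\le\dim\ker(\widehat A-\widehat G),\qquad t_2+t_3\le m-p.
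$$

*Proof.* The matrix $S$ is diagonalizable, and all its blocks at 1 have the same sign. So (M2) can act only on empty blocks, while (M1) changes a size from 0 to 2 or from 1 to 3. This gives the bound on the sizes and the attainable pairs.

By (3.2) and the definiteness of $\widehat G$, the ranks of $T-I$ and $(T-I)^2$ are $d_1$ and $d_2$. Every higher power has rank equal to the number of nonunit eigenvalues, which is $\operatorname{rank}(S-I)=d_3$. Second differences of these ranks give $t_2$ and $t_3$. ∎

Corollary 4.3 is the part of our analysis closest to [18], and we include it for comparison. Blocks of size greater than three, and moves (M2) on nonempty blocks, require an indefinite $\widehat G$. The moves resemble the rule for inducing nilpotent orbits in classical Lie algebras [4, Chapter 7]. That rule concerns generic extensions of skew-adjoint operators, whereas Theorem 4.2 lists all extensions in the real selfadjoint case.

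## 5. Residual bounds in terms of the singular values of $C$

In this section $\mathcal A$ is fixed and $G$ varies. We keep A1 and make one other standing assumption.

**C1** $\mathcal A$ is nonsingular.

Write the first block row of $\mathcal A^{-1}$ as

$$
L=J^T\mathcal A^{-1}=[H\ \ R],\qquad H\in\mathbb R^{n\times n}.
$$

Then

$$
\mathcal P\mathcal A^{-1}=I-M,\qquad M=J\Delta L.
\tag{5.1}
$$

Since $\det(I-M)=\det(I-\Delta H)$, all matrices $G$ with $\|A-G\|\le\delta$ give a nonsingular $\mathcal P$ if and only if $\delta\|H\|<1$.

We precondition on the right, so that GMRES [17] minimizes the residual of (1.1) itself. Put $\widetilde T=\mathcal A\mathcal P^{-1}$, which is similar to $T$. The residual at step $k$ satisfies

$$
\|r_k\|=\operatorname{dist}\big(r_0,\ \operatorname{span}\{\widetilde Tr_0,\dots,\widetilde T^kr_0\}\big).
$$

We shall use Moret's bound [16] in the form proved by Blechta [2, Lemma 4.3]: for GMRES applied to any invertible operator $\widetilde T$,

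$$
\|r_k\|\le\|r_0\|\prod_{j=1}^k\sigma_j(I-\widetilde T^{-1}).
\tag{5.2}
$$

Applied on the whole space, (5.2) does not detect the rank of $C$, because $\operatorname{rank}M=\operatorname{rank}\Delta$. The relevant quantity involves only one combination of the columns of $R$:

$$
\beta_k(\delta)=\delta^k\max_{y\in\mathbb R^m,\ \|y\|=1}\ \prod_{j=1}^k\sigma_j\big([H\ \ Ry]\big).
\tag{5.3}
$$

The lower bound needs the following lemma. It is a real version of a consequence of the joint triangularization theorem of Khina, Kochman, and Erez [13, Theorem 1]; we give a direct proof.

**Lemma 5.1.** *Let $M_1$ and $M_2$ be symmetric positive definite matrices of the same order and with the same determinant. There is a real matrix $Q$ such that $I-Q$ is nilpotent and $Q^TM_1Q=M_2$.*

*Proof.* We use induction on the order, the scalar case being immediate. Since the determinants agree, $M_1-M_2$ is not definite. Thus the two quadratic forms agree on some nonzero vector. The assertion is invariant under simultaneous congruence, so we may assume that both matrices have leading entry 1. Then

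$$
M_i=R_i^T(1\oplus M_i')R_i,\qquad R_i=\begin{bmatrix}1&w_i^T\\0&I\end{bmatrix},
$$

where $M_1'$ and $M_2'$ are positive definite with equal determinants. Let $Q'$ be given by the induction hypothesis. The matrix $Q=R_1^{-1}(1\oplus Q')R_2$ satisfies $Q^TM_1Q=M_2$. It is block triangular with diagonal blocks 1 and $Q'$, so all its eigenvalues are 1. ∎

**Theorem 5.2.** *Assume A1 and C1. Let $\delta>0$ and $k\ge1$, and write $\beta=\beta_k(\delta)$.*

1. *If $\|A-G\|\le\delta$ and $\mathcal P$ is nonsingular, then $\|r_k\|\le\beta\|r_0\|$ for every $r_0$.*
2. *If $\delta\|H\|<1$ and $k<n$, then*
$$
\frac{\beta}{\sqrt{1+\beta^2}}\ \le\ \sup_{\|A-G\|\le\delta}\ \sup_{r_0\neq0}\frac{\|r_k\|}{\|r_0\|}\ \le\ \beta,
\tag{5.4}
$$
*where $G$ is not required to be symmetric.*

*Proof.* For a unit vector $y\in\mathbb R^m$, let

$$
\mathcal X_y=\{(x,\tau y):x\in\mathbb R^n,\ \tau\in\mathbb R\}.
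$$

This space contains the range of $M$, so it is invariant under $M$ and under $\widetilde T=(I-M)^{-1}$. In the orthonormal coordinates $(x,\tau)$, the restriction of $M$ is

$$
\begin{bmatrix}\Delta H&\Delta Ry\\0&0\end{bmatrix}.
$$

Its $j$th singular value is at most $\delta\sigma_j([H\ \ Ry])$. Every $r_0$ belongs to some $\mathcal X_y$, and (5.2) on that space proves the first assertion.

For the lower bound we may assume that $\beta>0$. Let $y$ attain the maximum in (5.3). Let $\mathcal S\subset\mathcal X_y$ be spanned by $k$ leading right singular vectors of the restriction of $L$ to $\mathcal X_y$.

The range of $J$ has codimension one in $\mathcal X_y$. Hence $\mathcal S$ has an orthonormal basis $Z=[z_1,\dots,z_k]$ whose first $k-1$ vectors lie in the range of $J$. Because $k<n$, that range also contains a unit vector $w$ orthogonal to $\mathcal S$. Put

$$
r_0=z_k-\beta w,\qquad \Phi=Z-r_0e_k^T=[z_1,\dots,z_{k-1},\beta w].
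$$

The positive definite matrices $\Phi^T\Phi$ and $\delta^2(LZ)^T(LZ)$ both have determinant $\beta^2$. Lemma 5.1 gives a matrix $Q$, with $\Gamma=I-Q$ nilpotent, such that

$$
\|\Phi Qv\|=\delta\|LZv\|\qquad\text{for all }v\in\mathbb R^k.
$$

Define

$$
\Delta=J^T\Phi Q\,(LZ)^+,\qquad G=A-\Delta.
$$

We have $JJ^T\Phi=\Phi$. Therefore $\Delta$ multiplies lengths by $\delta$ on the range of $LZ$, and it vanishes on the orthogonal complement. So $\|\Delta\|=\delta$, and $\mathcal P$ is nonsingular. Moreover $MZ=\Phi Q$, and (5.1) gives

$$
\widetilde T^{-1}Z=Z-\Phi Q=Z\Gamma+r_0e_k^TQ.
$$

Multiply by $\widetilde T$ and substitute the equation into itself repeatedly. Since $\Gamma^k=0$, the result is

$$
Z=\sum_{i=1}^k\widetilde T^ir_0\,e_k^TQ\,\Gamma^{i-1}.
$$

Thus $\mathcal S\subset\operatorname{span}\{\widetilde Tr_0,\dots,\widetilde T^kr_0\}$, and the two spaces are equal because $\dim\mathcal S=k$. It follows that $\|r_k\|=\operatorname{dist}(r_0,\mathcal S)=\beta$, whereas $\|r_0\|=\sqrt{1+\beta^2}$. ∎

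The bounds (5.4) hold for each individual matrix $\mathcal A$, and their ratio is at most $1+\beta^2/2$. The matrix $G$ and the vector $r_0$ constructed in the proof depend on $k$.

We next show how $\beta_k$ depends on $C$. Put

$$
a=\|\mathcal A\|,\qquad \alpha=\|\mathcal A^{-1}\|,\qquad c_j=\sigma_j(C),\qquad h_j=\sigma_j(H).
$$

Empty products are equal to 1.

**Theorem 5.3.** *Assume A1 and C1. For $1\le k\le n$ and $l=\max\{0,\,k-(n-m+1)\}$,*

$$
\Big(\frac\delta a\Big)^k\prod_{j=1}^{l}\frac{c_j}{a}\ \le\ \beta_k(\delta)\ \le\ (\alpha\delta)^k\prod_{j=1}^{l}(\alpha c_j),
\tag{5.5}
$$

*and $\beta_k(\delta)=0$ for $k>n$.*

*Suppose also that $\|A-G\|\le\delta$ and that $\mathcal P$ is nonsingular. Order the eigenvalues $\lambda_i$ of $T$ by nonincreasing $|1-\lambda_i^{-1}|$. Then*

$$
\prod_{i=1}^{n-m+j}|1-\lambda_i^{-1}|\le(\alpha\delta)^{n-m+j}\prod_{i=1}^j(\alpha c_i),\qquad 1\le j\le m.
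\tag{5.6}
$$

*Proof.* The matrix $[H\ \ Ry]$ has $n$ rows, so $\beta_k=0$ for $k>n$. For $k\le n$, we first prove

$$
a^{-1}h_1\cdots h_{k-1}\ \le\ \delta^{-k}\beta_k(\delta)\ \le\ \alpha\,h_1\cdots h_{k-1}.
\tag{5.7}
$$

The upper bound follows from $\|[H\ \ Ry]\|\le\alpha$ and the interlacing inequalities $\sigma_{j+1}([H\ \ Ry])\le h_j$.

For the lower bound, let $v_1,\dots,v_{k-1}$ be leading right singular vectors of $H$, and let $u$ be a unit vector orthogonal to their images. The vector $z=\mathcal AJu$ satisfies $Lz=u$ and $\|z\|\le a$, and it belongs to some $\mathcal X_y$. The vectors $Jv_1,\dots,Jv_{k-1},z$ span a parallelepiped in $\mathcal X_y$ of volume at most $a$. Its image under $L$ has volume $h_1\cdots h_{k-1}$. A linear map enlarges $k$-dimensional volume by at most the product of its $k$ largest singular values, so (5.7) follows.

We next prove

$$
a^{-1}\le h_i\le\alpha\quad(i\le n-m),\qquad 
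a^{-2}c_j\le h_{n-m+j}\le\alpha^2c_j\quad(j\le m).
\tag{5.8}
$$

The second pair of inequalities is due to Govaerts and Pryce [11]; we include an argument for completeness.

If $Bx=0$, then $\mathcal AJx=JAx$, and so $HAx=x$. Thus $\|Hf\|\ge\|f\|/a$ on the space $A\ker B$, whose dimension is at least $n-m$. With $\|H\|\le\alpha$, this gives the first pair of inequalities.

The inequality $h_{n-m+j}\le\alpha^2c_j$ is immediate if $\alpha c_j\ge1$. Otherwise, take a space of dimension $m-j+1$ on which $\|Cy\|\le c_j\|y\|$. The map $B^T$ is injective on this space, since $B^Ty=0$ implies $\|y\|\le\alpha\|Cy\|$. For $y\neq 0$ in the space, put $f=B^Ty$. The vectors $(f,0)$ and $(f,-Cy)$ span a parallelogram of area $\|f\|\|Cy\|$. Their images under $\mathcal A^{-1}$ have the form $(Hf,*)$ and $(0,y)$, and they span an area of at least $\|Hf\|\|y\|$. Hence

$$
\|Hf\|\|y\|\le\alpha^2\|f\|\|Cy\|\le\alpha^2c_j\|f\|\|y\|.
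$$

So $\|Hf\|\le\alpha^2c_j\|f\|$ on a space of dimension $m-j+1$, and the minimax principle gives the inequality. No symmetry was used. Exchanging the roles of $(\mathcal A,C)$ and $(\mathcal A^{-1},H)$ therefore gives $c_j\le a^2h_{n-m+j}$, which completes (5.8).

Inequalities (5.7) and (5.8) imply (5.5). Finally, the numbers $1-\lambda_i^{-1}$ are the eigenvalues of $M$, namely those of $\Delta H$ and $m$ zeros. By Weyl's product inequality, the left side of (5.6) is at most $\delta^{n-m+j}h_1\cdots h_{n-m+j}$. Now apply (5.8). ∎

If $p<m$, then $c_{p+1}=0$. In that case (5.6) recovers the $2m-p$ unit eigenvalues of Theorem 2.1, and Theorems 5.2 and 5.3 recover termination by step $n-m+p+2$. The new bounds remain informative when $c_{p+1}$ is merely small: at step $n-m+1+j$, the residual bound acquires the additional factor $\alpha c_j$. The lower bounds in (5.4) and (5.5) show that, in the worst case, this factor does not appear earlier.

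The matrix $G$ constructed for (5.4) is generally nonsymmetric. For symmetric problems we obtain the same products of singular values with weaker constants.

**Theorem 5.4.** *Assume A1 and C1. Let $A$ be symmetric, $0<\alpha\delta<1$, and $1\le k\le n-2$. There are a symmetric $G$ with $\|A-G\|\le\delta$ and a vector $r_0\ne0$ such that*

$$
\frac{\|r_k\|}{\|r_0\|}\ \ge\ \frac1a\Big(\frac\delta4\Big)^kh_1\cdots h_{k-1}\ \ge\ \frac{\beta_k(\delta/4)}{a\alpha}.
$$

*Proof.* The matrix $H$ is symmetric. Choose orthonormal vectors $u_1,\dots,u_k$ with $Hu_j=\theta_ju_j$ and $|\theta_j|=h_j$. Since $k\le n-2$, there is a unit vector $u_0$ orthogonal to $u_1,\dots,u_k$ and to $Au_k$. Let

$$
\Delta=\frac\delta2\sum_{j=1}^k\big(u_ju_{j-1}^T+u_{j-1}u_j^T\big),\qquad G=A-\Delta,\qquad v=\mathcal AJu_0.
$$

Then $\|\Delta\|\le\delta$, $\|M\|<1$, $Lv=u_0$ and $\|v\|\le a$.

The vector $Hu_0$ is orthogonal to $u_1,\dots,u_k$, so $\Delta Hu_0$ is a multiple of $u_1$. Also

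$$
\Delta u_0=\tfrac\delta2u_1,\qquad \Delta Hu_j=\tfrac\delta2\theta_j(u_{j-1}+u_{j+1})\quad(1\le j<k).
$$

Induction gives, for $1\le i\le k$,

$$
M^iv=J(\Delta H)^{i-1}\Delta u_0\in\Big(\frac\delta2\Big)^i\theta_1\cdots\theta_{i-1}Ju_i+\operatorname{span}\{Ju_0,\dots,Ju_{i-1}\}.
$$

In addition, $(Ju_k)^Tv=u_k^TAu_0=0$. Thus $Ju_k$ is orthogonal to $M^iv$ for $0\le i<k$.

Take $r_0=(I-M)^kv$. For $1\le i\le k$, the vector $\widetilde T^ir_0=(I-M)^{k-i}v$ is orthogonal to $Ju_k$. Consequently

$$
\|r_k\|\ge|(Ju_k)^Tr_0|=(\delta/2)^kh_1\cdots h_{k-1}.
$$

Since $0<\|r_0\|\le2^ka$, the first inequality follows. The second follows from (5.7). ∎

## 6. Examples

*Example 6.1 (the effect of the signs).* Let $n=3$, $m=1$, $C=0$, $B=[1\ \ 0\ \ 0]$, and

$$
G=\operatorname{diag}(0,1,\epsilon),\qquad A=G+\begin{bmatrix}0&1&1\\1&0&0\\1&0&0\end{bmatrix},\qquad \epsilon=\pm1.
$$

With $N=[e_2\ \ e_3]$, we have $\widehat A=\widehat G=\operatorname{diag}(1,\epsilon)$. So $S=I_2$ for either sign. Also

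$$
\operatorname{rank}\Delta=2,\qquad \Delta N\widehat G^{-1}N^T\Delta=(1+\epsilon)e_1e_1^T.
$$

By (3.2), $T$ has blocks of sizes $(3,1)$ if $\epsilon=1$ and $(2,2)$ if $\epsilon=-1$. These are the moves (M1) and (M2). For $\epsilon=1$, Theorem 4.2 shows that no symmetric $A$ with this reduced matrix gives $(2,2)$. By Theorem 3.1, a nonsymmetric one does.

*Example 6.2 (a small regularization).* Let $C=\operatorname{diag}(c_1,\dots,c_m)$ with $1\ge c_1\ge\dots\ge c_m\ge0$, and put

$$
A=C\oplus I_{n-m},\qquad B=\big[(I-C^2)^{1/2}\ \ 0\big].
$$

Then $\mathcal A$ is orthogonal. Both inequalities in (5.5) are equalities, and $\beta_k(\delta)=\delta^kc_1\cdots c_l$ for $k\le n$.

Take $n=100$, $m=50$, $C=10^{-8}I$ and $\delta=0.99$. Since $p=m$, the bound $n-m+p+2$ allows 102 iterations. By (5.4), the worst relative residual exceeds $1/2$ at step 51, where $\beta_{51}=0.99^{51}\approx0.599$. At step 53 it is below $10^{-16}$.

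## 7. Conclusions

For a nonsingular constraint preconditioner with symmetric $C$, we have found all the Jordan forms that are compatible with a given reduced pencil. For general leading blocks they are described by (3.1). For symmetric leading blocks they are generated by two moves on signed Jordan blocks. Neither description requires definiteness, and the exact Krylov subspace dimension follows from the block sizes.

For nonsingular $\mathcal A$, we have also extended the finite termination theorem to a residual bound at every step, governed by the singular values of $C$. For $k<n$ and $\delta\|H\|<1$, this bound equals the worst case over $\|A-G\|\le\delta$ up to the factor $(1+\beta_k^2)^{1/2}$. For symmetric $A$ and $G$, under the conditions of Theorem 5.4, our upper and lower bounds differ by a factor of at most $4^k\|\mathcal A\|\|\mathcal A^{-1}\|$. The exact worst case in that class remains open. All our results assume that the preconditioner reproduces $B$ and $C$ exactly.
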